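# Nash Welfare Is the Threshold for Constant-Factor Approximation in Capacitated Two-Sided Matching, Unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** When workers are matched to firms with capacities and both sides have cardinal preferences, Nash social welfare can be approximated within 1.33. We ask whether any more egalitarian objective is similarly tractable. Among the $p$-mean welfare functions, where $p=0$ is Nash and $p=-\infty$ is egalitarian welfare, none is, even for additive valuations. For every fixed $p<0$, constant-factor approximation is NP-hard. For every fixed $p<-1$, even a factor polynomial in the number of agents is NP-hard. This separates two-sided egalitarian welfare from the one-sided Santa Claus problem unless P = NP. When capacities are at most a constant $c$, the best polynomial-time factor is exactly $c$ for egalitarian welfare unless P = NP, and is $\Theta_p(c)$ for every $p<0$ unless NP ⊆ BPP. In contrast, every $p\in(0,1]$ admits an $(e^{1/e}+\varepsilon)$-approximation for additive valuations. For subadditive firms given by value queries, Nash welfare is the only $p$-mean with $p\le1$ that admits a constant-factor approximation, unless P = NP.

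## 1 Introduction

A planner who assigns workers to firms must weigh the interests of both sides. Standard axioms of cardinal welfare narrow the choice of objective to the *$p$-means* of the agents' utilities, for $p\le 1$ (Moulin, 2004). Lowering $p$ gives more weight to agents who are badly off. The family runs from utilitarian welfare ($p=1$) through Nash welfare ($p=0$) to egalitarian welfare ($p=-\infty$).

Jain and Vaish (2024) introduced Nash welfare maximization for many-to-one matching with two-sided preferences. Their open problems include a constant-factor approximation, lower bounds in terms of natural parameters, and an axiomatic case for Nash welfare in this model. Gokhale et al. (2024) settled the first with a 1.33-approximation that works even for subadditive firms.

We address the other two by determining which $p$-means can be approximated, and how the answer depends on the capacities. Once tractability is added to the usual axioms, Nash welfare is singled out: unless P = NP, it is the most egalitarian $p$-mean with a constant-factor approximation.

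### 1.1 Summary of Contributions

Let $N$ be the number of agents and $c$ the largest capacity.

The following example shows what the workers' preferences change. Take a line of firms, all full. Each employs $K$ workers who are worthless to it but useful to the next firm, and who accept only these two firms. If $K$ vacancies appear at the end of the line, every group can shift forward, and all firms on the line can gain at once. The same $K$ vacancies therefore serve arbitrarily many firms. In a one-sided problem, the firms would simply give up their worthless items. Our reductions make many such lines compete for the same vacancies.

Table 1 lists the results.

| Exponent | Firms' valuations | Factor | Complexity | Ref. |
|---|---|---|---|---|
| $p=-\infty$ | Additive | Below $c$; also $N^{1/43}$ | NP-hard | Thm. 1 |
| $p<-1$ | Additive | $N^{\delta(p)}$ | NP-hard | Thm. 2 |
| $p<0$ | Additive | Any constant | NP-hard | Thm. 3 |
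| $p<0$ | Additive | $\Omega_p(c)$ | Hard unless NP ⊆ BPP | Thm. 3 |
| $p<0$ | Subadditive | $(1+\varepsilon)c$; $c$ if $p=-\infty$ | Poly time | Prop. 1 |
| $p=0$ | Subadditive | 1.33 | Poly time | Gokhale et al. |
| $0<p\le1$ | Additive | $e^{1/e}+\varepsilon$ | Poly time | Thm. 4 |
| $0<p\le1$ | Subadditive | Any constant | Superpolynomially many value queries | Cor. 1 |

*Table 1: Approximability of two-sided $p$-mean welfare for fixed $p$.*

**Hardness Results.** Section 3 contains our main results. Theorems 1 and 2 give polynomial-factor NP-hardness for $p<-1$. They reduce directly from 3-SAT and do not use the PCP theorem. Theorem 3 covers every $p<0$ by a reduction from Label Cover. For $-1\le p<0$ we do not obtain a polynomial factor. We obtain $2^{(\log N)^{1-\varepsilon}}$, assuming that NP has no quasipolynomial-time algorithms.

**Approximation Algorithms.** Section 4 adapts known techniques to match the lower bounds in terms of $c$ and to cover $p>0$. It ends with the characterization of Nash welfare (Corollary 1).

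### 1.2 Related Work

The closest work is that of Gokhale et al. (2024). Besides the factor 1.33, they prove APX-hardness of two-sided Nash welfare and give an $(e^{1/e}+\varepsilon)$-approximation for its weighted additive version. Narang et al. (2022) study leximin fairness among stable matchings. Stelmakh et al. (2018) approximate max-min reviewer assignment within the number of reviewers per paper, which is the analogue of our factor $c$.

With one-sided additive preferences and no capacities, egalitarian welfare is the Santa Claus problem (Bansal and Sviridenko, 2006). It has a polynomial-time $O(N^\varepsilon)$-approximation for every fixed $\varepsilon>0$ (Chakrabarty et al., 2009), and factors below 2 are NP-hard (Bezáková and Dani, 2005). Azar et al. (2026) recently ruled out polylogarithmic factors under the Almost-Exponential Time Hypothesis. Theorem 1 shows that the $O(N^\varepsilon)$ guarantee does not extend to the two-sided model unless P = NP. One-sided $p$-means for subadditive valuations are studied by Barman et al. (2020).

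## 2 Preliminaries

**Problem instance.** There are $m$ workers and $n$ firms, and $N=m+n$. Firm $f$ has capacity $c_f\ge1$. Worker $w$ has value $v_{w,f}$ for firm $f$, and $f$ has value $v_{f,w}$ for $w$. All values are nonnegative integers.

**Matchings and utilities.** A matching $\mu$ assigns each worker to at most one firm, and at most $c_f$ workers to firm $f$. A worker's utility is its value for its firm, or 0 if it is unmatched. A firm's utility is the sum of its values for its workers. Proposition 1 and Corollary 1 also allow monotone subadditive firm valuations with $v_f(\emptyset)=0$, accessed by value queries.

**Welfare measures.** The exponent $p\le1$ is a fixed rational number or $-\infty$. For finite $p\neq0$,
$$\mathcal W_p(\mu)=\Big(\frac1N\sum_i u_i(\mu)^p\Big)^{1/p},$$
where $i$ ranges over workers and firms. Further, $\mathcal W_0$ is the geometric mean and $\mathcal W_{-\infty}$ is the minimum. For $p\le0$, the welfare is 0 if some utility is 0. An *$\alpha$-approximation* returns a matching whose welfare is at least $1/\alpha$ times the optimum.

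**Cost.** For finite $p=-r<0$, the *cost* of $\mu$ is $\sum_i u_i(\mu)^{-r}$, which may be infinite. A gap of $\alpha^r$ in cost is a gap of $\alpha$ in welfare.

Proofs that are only sketched below appear in full in the appendix.

## 3 Hardness Results

All our reductions produce *chain instances*, which formalize the example of Section 1.1. They have integer parameters $K\ge0$ and $\Lambda\ge K+1$. Each worker *accepts* certain firms. It values these at $\Lambda$ and all others at 0. A matching is *proper* if every worker is at a firm that it accepts. For $p<0$, only proper matchings have positive welfare.

The instances are built from three components.

- A **slot** is a firm of capacity 2 with a dedicated worker who accepts no other firm. It values that worker at $\Lambda$ and all others at 0. In a proper matching, a slot has utility $\Lambda$ and room for one more worker.
- A **gate** is a firm of capacity $K+1$ with one *star* and $K$ *juniors*, all of whom accept it. It values its own star at $\Lambda$, its own juniors at 0, and every other worker at 1.
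- A **chain** is a sequence of gates $g_1,\dots,g_z$ with $K$ further workers called *starters*. Each starter accepts $g_1$ and a private slot. The juniors of $g_i$ also accept $g_{i+1}$. A chain may be attached to a *reserve* of $K$ slots, which the juniors of $g_z$ accept. Several chains may share a reserve.

Every gate lies in exactly one chain. A reduction adds *source* workers and specifies which firms they accept. It also specifies which further firms the stars accept. Neither sources nor stars accept reserve slots.

Fix a proper matching. A gate is *open* if its star is elsewhere. An open gate must replace one large value by many small ones, a device familiar from the Santa Claus literature. A *guest* of a gate is a source worker or another gate's star placed there. For a set $S$ of gates, $\mathrm{in}(S)$ counts its guests and $\mathrm{out}(S)$ counts its open gates. For a chain $u$, let $y(u)$ be the number of its juniors in the reserve, with $y(u)=0$ if it has no reserve.

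**Lemma 1 (Chains).** *Statements (a) and (b) hold in every proper matching.*

*(a) A run $S$ of consecutive gates has $\mathrm{in}(S)\le \mathrm{out}(S)+K$. A whole chain $u$ has $\mathrm{in}(u)\le\mathrm{out}(u)+y(u)$.*

*(b) The $j$-th open gate from the end of chain $u$ has utility at most $y(u)+j$.*

*(c) Suppose every chain has a reserve. Place the stars and sources at firms they accept, at most one per slot, so that $\mathrm{in}(g)=\mathrm{out}(g)$ for every gate. If at most one chain per reserve has an open gate, the placement extends to a proper matching. In it, open gates have utility $K+1$ and all other agents have utility at least $\Lambda$.*

*Proof.* Let $y_0$ be the number of starters at $g_1$, and let $y_i$ be the number of juniors of $g_i$ who are away from $g_i$. Then $0\le y_i\le K$ and $y_z=y(u)$. The capacity constraint of $g_i$ reads
$$y_{i-1}+\mathrm{in}(g_i)\le y_i+\mathrm{out}(g_i).\tag{1}$$
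Summing (1) gives (a). The utility of an open gate $g_i$ is the left side of (1), so summing from $i$ to $z$ gives (b). For (c), set every $y_i$ to $K$ in the chains with an open gate, and to 0 in the others. ∎

Our first result determines the approximability of egalitarian welfare for every capacity.

**Theorem 1 (Egalitarian welfare).** *For every integer $c\ge2$, it is NP-hard to distinguish optimal egalitarian welfare $c$ from optimal egalitarian welfare at most 1. This holds for additive valuations in $\{0,1,c\}$ and capacities at most $c$. With unrestricted capacities, approximation within $N^{1/43}$ is NP-hard.*

The reduction passes through the following gap version of the minimum label path problem (Hassin et al., 2007).

**Lemma 2 (Labelled paths).** *Given a 3-CNF formula $\varphi$ and an integer $\beta\ge1$, one can construct in time $\mathrm{poly}(\beta,|\varphi|)$ an acyclic digraph with terminals $s,t$ and at most $\beta^{20}|\varphi|^{O(1)}$ arcs. Each arc carries one label, and the labels are partitioned into a family $\mathcal T$ of tables, such that:*

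*(i) if $\varphi$ is satisfiable, some $s$–$t$ path uses at most one label from each table;*

*(ii) otherwise, every $s$–$t$ path uses more than $\beta|\mathcal T|$ distinct labels.*

The proof uses classical polynomial fingerprints and a Johnson-type counting bound. Soundness against short lists without the PCP theorem also appears in Barto and Kozik (2022). Direct algebraic reductions have recently given polynomial gaps for lattice problems (see Hair and Sahai, 2026). We do not rely on these results.

*Proof sketch (of Theorem 1).* Let $K=c-1$. Each arc becomes a long block of gates, each label a chain, and each table a reserve. The source workers displace stars, who displace further stars. By Lemma 1(a), a block can absorb only $K$ units of this flow, so some $s$–$t$ path has an open gate in every block. If all utilities are at least 2, every label on that path occupies a reserve slot by Lemma 1(b). The path then uses at most $K$ labels per table, and Lemma 2 with $\beta=K$ shows that $\varphi$ is satisfiable. ∎

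For $p<-1$, convergence of $\sum_j j^{p}$ lets us replace the reserves by a constant charge per label.

**Theorem 2 (Polynomial hardness).** *For every finite $p<-1$, there is a $\delta(p)>0$ such that approximating $\mathcal W_p$ within $N^{\delta(p)}$ is NP-hard, even for additive valuations.*

The next theorem applies to every negative exponent, however close to zero.

**Theorem 3 (Hardness for every negative exponent).** *There is an absolute constant $\kappa>0$ such that the following hold for every finite $p<0$, even for additive valuations.*

*(a) Approximating $\mathcal W_p$ within any constant is NP-hard. For every $\varepsilon\in(0,1)$, there is no polynomial-time $2^{(\log N)^{1-\varepsilon}}$-approximation unless NP has quasipolynomial-time algorithms.*

*(b) For every integer $c\ge2$, there is no polynomial-time $\kappa^{1/|p|}c$-approximation on instances with capacities at most $c$, unless NP ⊆ BPP.*

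*Proof sketch.* We create a chain for each vertex–label pair of a Label Cover instance. Displaced stars are forced to travel between compatible labels. A satisfying labeling concentrates all open gates in one chain per reserve, so each has utility $K+1$. If the instance has low value, the open gates are spread over many chains, and Lemma 1(b) makes many of them poor.

For (b), we take many copies of each vertex and keep each compatible pair independently with small probability. Then a constant fraction of the forced moves leave a gate with utility at most 1. Random sparsification of Label Cover was used earlier by Dinitz et al. (2012) and Laekhanukit (2014). Here we sample pairs of labels rather than whole constraints. ∎

## 4 Approximation Algorithms

The flow algorithm of Gokhale et al. (2024) credits each firm with only its best worker. With different edge costs, it matches our lower bounds in terms of $c$.

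**Proposition 1.** *For monotone subadditive firms with capacities at most $c$, there is a polynomial-time $(1+\varepsilon)c$-approximation for every finite $p<0$ and $\varepsilon>0$, and a $c$-approximation for $p=-\infty$.*

*Proof.* Assume the optimum is positive. Give firm $f$ one main seat and $\min(c_f,m)-1$ ordinary seats. Seating $w$ at $f$ costs $v_{w,f}^p$, plus $v_f(\{w\})^p$ if the seat is the main one. Infinite costs are forbidden. Compute a minimum-cost assignment that covers all workers and all main seats.

This maximizes the welfare obtained by crediting each firm only with its main seat. By monotonicity, the true welfare is at least the credited welfare. By subadditivity, an optimal matching with each firm's best worker in the main seat has credited welfare at least $1/c$ times the optimum. Rounding the costs to rationals loses a factor $1+\varepsilon$. For $p=-\infty$, use a bottleneck assignment, which needs no rounding. ∎

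For positive exponents, the factor need not depend on $c$ or on $p$.

**Theorem 4 (Constant approximation above Nash).** *For every $p\in(0,1]$ and $\varepsilon>0$, there is a polynomial-time $(e^{1/e}+\varepsilon)$-approximation for $\mathcal W_p$ under additive valuations.*

*Proof sketch.* We bound each firm's contribution by a family of linear functions, solve the resulting linear program, and apply the rounding of Shmoys and Tardos (1993). The rounding respects capacities and preserves the workers' contribution in expectation. Each firm keeps an $e^{-p/e}$ fraction of its contribution, up to a discretization error. ∎

This follows the approach to Nash welfare of Feng and Li (2024) and Gokhale et al. (2024), whose constant goes back to Barman et al. (2018). The relaxation is of the water-filling type (Cole and Gkatzelis, 2018; Feng et al., 2026).

**Corollary 1 (Characterization of Nash welfare).** *Assume P ≠ NP, and let $p\le1$ be rational or $-\infty$.*

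*(a) For additive firms, $\mathcal W_p$ has a polynomial-time constant-factor approximation if and only if $p\ge0$.*

*(b) For monotone subadditive firms given by value queries, it has one if and only if $p=0$.*

## 5 Concluding Remarks

Unless P = NP, constant-factor approximation of $p$-means in capacitated two-sided matching stops exactly at Nash welfare. Below it, for bounded capacities, looking only at each firm's best worker is optimal up to a factor depending on $p$, unless NP ⊆ BPP.

Three questions remain. Is a polynomial factor NP-hard for $-1\le p<0$? Can the factor $\kappa^{1/|p|}$ in Theorem 3 be replaced by an absolute constant? What is the right exponent of $N$ for egalitarian welfare? We have not tried to optimize $1/43$.

## References

- S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 1998.
- Y. Azar, D. Panigrahi, O. Vardi. Approximation barriers for Directed Steiner Tree, Santa Claus, and unrelated machine makespan. arXiv:2612.30711, 2026.
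- N. Bansal, M. Sviridenko. The Santa Claus problem. *STOC*, 2006.
- S. Barman, U. Bhaskar, A. Krishna, R. Sundaram. Tight approximation algorithms for $p$-mean welfare under subadditive valuations. *ESA*, 2020.
- S. Barman, S. Krishnamurthy, R. Vaish. Finding fair and efficient allocations. *EC*, 2018.
- L. Barto, M. Kozik. Combinatorial gap theorem and reductions between promise CSPs. *SODA*, 2022.
- I. Bezáková, V. Dani. Allocating indivisible goods. *SIGecom Exchanges*, 2005.
- D. Chakrabarty, J. Chuzhoy, S. Khanna. On allocating goods to maximize fairness. *FOCS*, 2009.
- R. Cole, V. Gkatzelis. Approximating the Nash social welfare with indivisible items. *SIAM J. Comput.*, 2018.
- M. Dinitz, G. Kortsarz, R. Raz. Label Cover instances with large girth and the hardness of approximating basic $k$-spanner. *ICALP*, 2012.
- U. Feige. A threshold of $\ln n$ for approximating set cover. *JACM*, 1998.
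- Y. Feng, W. Hu, S. Li. New convex programming technique for Nash social welfare and scheduling. Preprint, 2026.
- Y. Feng, S. Li. A note on approximating weighted Nash social welfare with additive valuations. *ICALP*, 2024.
- S. Gokhale, H. Sagar, R. Vaish, V. Viswanathan, J. Yadav. Approximating one-sided and two-sided Nash social welfare with capacities. arXiv:2411.14007, 2024.
- I. Hair, A. Sahai. Resolving the hardness of approximation factor for the Euclidean Shortest Vector Problem and more. arXiv:2612.12869, 2026.
- R. Hassin, J. Monnot, D. Segev. Approximation algorithms and hardness results for labeled connectivity problems. *J. Comb. Optim.*, 2007.
- P. Jain, R. Vaish. Maximizing Nash social welfare under two-sided preferences. *AAAI*, 2024. arXiv:2312.09167.
- B. Laekhanukit. Parameters of two-prover-one-round game and the hardness of connectivity problems. *SODA*, 2014.
- V. Mirrokni, M. Schapira, J. Vondrák. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. *EC*, 2008.
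- H. Moulin. *Fair Division and Collective Welfare*. MIT Press, 2004.
- S. Narang, A. Biswas, Y. Narahari. On achieving leximin fairness and stability in many-to-one matchings. *AAMAS*, 2022.
- R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
- D. Shmoys, É. Tardos. An approximation algorithm for the generalized assignment problem. *Math. Programming*, 1993.
- I. Stelmakh, N. Shah, A. Singh. PeerReview4All: Fair and accurate reviewer assignment in peer review. arXiv:1806.06237, 2018.

# Appendix

We use two Chernoff bounds for a binomial or hypergeometric variable $Z$ with mean $\lambda$:
$$\Pr[Z\ge z]\le(e\lambda/z)^z\quad(z>0),\qquad \Pr[Z\le\lambda/2]\le e^{-\lambda/8}.$$

## A Omitted Proofs from Section 3

### A.1 Proof of Lemma 2

Let $\varphi$ have $k$ variables. Put $B=2\beta k$ and choose a prime $q$ with $16B^4k\le q\le32B^4k$. The labels are the triples $(j,a,x)\in[k]\times\mathbb F_q\times\mathbb F_q$. Labels with the same $(j,a)$ form a table, so $|\mathcal T|=kq$.

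For a string $\tau\in\{0,1\}^j$ with $1\le j\le k$, let $P_\tau(a)=\sum_{i\le j}\tau_ia^{i-1}$. The *label of $\tau$ at $a$* is $(j,a,P_\tau(a))$. Two distinct strings have the same label at fewer than $k$ points $a$.

**Construction.** For $a,b,v\in\mathbb F_q$ and a clause $C$, define a digraph called a *reader*. It has nodes $(j,x,y,f)$ with $0\le j\le k$, $x,y\in\mathbb F_q$ and $f\in\{0,1\}$. Its entry is $(0,0,0,0)$.

For each node $(j-1,x,y,f)$ with $j\le k$ and each bit $z$, add a path of two arcs, through a new node, to $(j,x',y',f')$. Here
$$x'=x+za^{j-1},\qquad y'=y+zb^{j-1},$$
and $f'=1$ exactly when $f=1$ or setting variable $j$ to $z$ satisfies $C$. Label the two arcs $(j,a,x')$ and $(j,b,y')$. Merge all nodes $(k,v,y,1)$, for $y\in\mathbb F_q$, into the exit.

Entry–exit paths correspond to assignments $\sigma$ that satisfy $C$ and have $P_\sigma(a)=v$. Such a path uses the labels of all nonempty prefixes of $\sigma$ at $a$ and at $b$.

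For fixed $(a,b,v)$, join the readers of all clauses in series. For fixed $(a,b)$, join the resulting $q$ graphs in parallel. Finally, join the graphs for all $(a,b)\in\mathbb F_q^2$ in series, from $s$ to $t$. The result is acyclic and has $O(q^5k|\varphi|)\le\beta^{20}|\varphi|^{O(1)}$ arcs.

**Part (i).** Use the same satisfying assignment $\sigma$ in every reader on the path, with $v=P_\sigma(a)$.

**Part (ii).** Suppose an $s$–$t$ path uses at most $\beta kq$ labels. We show that $\varphi$ is satisfiable.

Let $L(a)$ be the set of used labels with second coordinate $a$, and let $A=\{a:|L(a)|\le B\}$. By averaging, $|A|\ge q/2\ge8B^4k$. Say that a string *passes at $a$* if its label at $a$ lies in $L(a)$. Call it *popular* if it passes at no fewer than $|A|/B$ points of $A$. The empty string is also declared popular.

There are fewer than $2B^2$ nonempty popular strings. Otherwise, take $2B^2$ of them. Each has at least $|A|/B$ labels in $\bigcup_{a\in A}L(a)$, and any two share fewer than $k$ labels. Hence
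$$B|A|\ \ge\ \Big|\bigcup_{a\in A}L(a)\Big|\ \ge\ 2B|A|-2B^4k,$$
which contradicts $|A|\ge8B^4k$.

Let $\Gamma$ be the set of one-bit extensions of popular strings of length less than $k$. Then $|\Gamma|\le4B^2$. Fewer than $8B^4k$ points give two strings of $\Gamma$ the same label. So we can fix $a\in A$ at which all strings of $\Gamma$ have distinct labels.

At most $B$ strings of $\Gamma$ pass at $a$, since $|L(a)|\le B$. Each unpopular one passes at fewer than $|A|/B$ points of $A$. So we can fix $b\in A$ at which none of these unpopular strings passes. Thus every string of $\Gamma$ that passes at both $a$ and $b$ is popular.

Consider the part of the path for the pair $(a,b)$. It determines a value $v$ and, for each clause $C$, an assignment $\sigma_C$ that satisfies $C$ and has $P_{\sigma_C}(a)=v$. Every nonempty prefix of $\sigma_C$ passes at both $a$ and $b$. By induction on length, every such prefix lies in $\Gamma$ and is popular.

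All the $\sigma_C$ therefore lie in $\Gamma$ and have the label $(k,a,v)$ at $a$. By the choice of $a$ they coincide, and this common assignment satisfies $\varphi$. ∎

### A.2 Proofs of Theorems 1 and 2

Both proofs use the following construction. Let $E$ be the arc set from Lemma 2, and put $h=K|E|+1$.

- Each arc gets a *block* of $h$ gates. For each label that occurs, the blocks of its arcs are concatenated into one chain.
- There are $h$ source workers. They accept all gates in the blocks of arcs leaving $s$.
- A star in the block of an arc with head $x\ne t$ also accepts all gates in the blocks of arcs leaving $x$. If the head is $t$, the star accepts a private slot instead.

Any $s$–$t$ path can be *routed* as follows. The $i$-th source goes to the $i$-th gate of the first block. The $i$-th star of each block on the path goes to the $i$-th gate of the next block, or to its slot if the block is the last. All other stars stay. Every block gate then has $\mathrm{in}(g)=\mathrm{out}(g)$.

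**Claim.** *In every proper matching, some $s$–$t$ path has an open gate in each of its blocks.*

*Proof.* Let $Z$ be the set of nodes reachable from $s$ along arcs whose blocks have an open gate, and suppose $t\notin Z$. Let $S$ be the union of the blocks of arcs with tail in $Z$. All sources are guests of $S$.

If a gate of $S$ is open, the head of its arc lies in $Z$ and differs from $t$. Its star is therefore also a guest of $S$. Hence $\mathrm{in}(S)\ge h+\mathrm{out}(S)$. But Lemma 1(a), applied to each block, gives $\mathrm{in}(S)\le\mathrm{out}(S)+K|E|$, a contradiction. ∎

**Proof of Theorem 1.** Take $K=\beta=c-1$ and $\Lambda=c$. Give each table one reserve, shared by the chains of its labels.

If $\varphi$ is satisfiable, route the path of Lemma 2(i). By Lemma 1(c), every agent has utility at least $c$. No worker can have more, so the optimum is $c$.

Conversely, suppose every agent has utility at least 2. The matching is then proper. By Lemma 1(b), every chain $u$ with an open gate has $y(u)\ge1$. So at most $K$ chains per table have an open gate. The path from the Claim uses at most $\beta|\mathcal T|$ labels, and $\varphi$ is satisfiable by Lemma 2(ii). Utilities are integers, so the optimum is at most 1 when $\varphi$ is unsatisfiable.

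The instance has $N=O(c^2|E|^2)\le c^{42}|\varphi|^{O(1)}$ agents. Choosing $c$ to be a sufficiently large fixed power of $|\varphi|$ gives $c>N^{1/43}$. ∎

**Proof of Theorem 2.** Let $r=-p>1$ and $\zeta=\sum_{j\ge1}j^{-r}$. Take $\beta=|\varphi|$, $K=\lceil|E|^{2/(r-1)}\rceil$ and $\Lambda=N$. Use no reserves. Instead, append $K$ *tail gates* to each chain, and let the star of each tail gate accept a private slot. The proof of the Claim is unaffected.

If $\varphi$ is satisfiable, route the path of Lemma 2(i). It meets at most $|\mathcal T|$ chains. In each of them, move all starters and all juniors of block gates forward. Send the star of the $j$-th tail gate to its slot, and move $K-j$ of its juniors forward. This gate then holds $j$ of its own juniors and $K-j+1$ juniors of its predecessor. So it meets its capacity and has utility $K-j+1$. In all other chains, starters stay in their slots, and stars and juniors stay at their gates.

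The cost has three parts:

- The open tail gates cost at most $\zeta|\mathcal T|$.
- The open block gates cost at most $|E|h(K+1)^{-r}\le|E|^2(K+1)^{1-r}\le1$.
- All other agents together cost at most $N\Lambda^{-r}\le1$.

The total is at most $(\zeta+2)|\mathcal T|$.

If $\varphi$ is unsatisfiable, the Claim and Lemma 2(ii) show that every proper matching has more than $\beta|\mathcal T|$ chains with an open gate. The last open gate of each has utility at most 1, by Lemma 1(b). So every matching costs more than $\beta|\mathcal T|$.

The welfare gap is at least $(|\varphi|/(\zeta+2))^{1/r}$, and $N$ is polynomial in $|\varphi|$ for fixed $r$. ∎

### A.3 Proof of Theorem 3

A Label Cover instance consists of a $\Delta$-regular bipartite graph with sides $X,Y$ of size $\nu$, an alphabet $[R]$, and a relation $\Pi_{xy}\subseteq[R]^2$ for each edge $xy$. Its *value* is the largest fraction of edges satisfied by a labeling.

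**Proposition 2 (Arora et al., 1998; Raz, 1998; Feige, 1998).** *There is a rational $\gamma\in(0,1]$ such that, for every integer $t\ge1$, a 3-CNF formula $\varphi$ can be mapped in time $|\varphi|^{O(t)}$ to a Label Cover instance with $R=7^t$ and $\Delta=15^t$. Its value is 1 if $\varphi$ is satisfiable, and at most $\eta=R^{-\gamma}$ otherwise.*

The usual form has left degree $3^t$ and right degree $5^t$. To obtain ours, take $3^t$ copies of each left vertex and $5^t$ copies of each right vertex, and join all copies of adjacent vertices. This preserves the value.

Suppose the value is at most $\eta$. Let $s_{x,\ell}\ge0$ satisfy $\sum_\ell s_{x,\ell}\le b$ for every $x\in X\cup Y$. Giving each $x$ the label $\ell$ with probability at least $s_{x,\ell}/b$, independently over vertices, shows that
$$\sum_{xy}\ \sum_{(\ell,\ell')\in\Pi_{xy}}s_{x,\ell}\,s_{y,\ell'}\le b^2\eta\Delta\nu.\tag{2}$$

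For an integer $M\ge1$, let $H_M$ be the bipartite graph on the triples $(x,i,\ell)\in(X\cup Y)\times[M]\times[R]$. It joins $(x,i,\ell)$ to $(y,j,\ell')$ whenever $xy$ is an edge and $(\ell,\ell')\in\Pi_{xy}$. The *cloud* of $x$ is the set of triples with first coordinate $x$.

Fix a spanning subgraph $H$ of $H_M$ and an integer $Q\ge1$. We use three definitions.

- An edge set $U$ of $H$ is *balanced* if $|U|\ge Q\nu/2$ and each cloud meets at most $2Q$ of its edges.
- $H$ is *planted* if, for some labeling $\ell$, it has an edge set on the vertices $(x,i,\ell(x))$ that meets each cloud in exactly $Q$ edges.
- $H$ is *$(D,\theta)$-scattered* if every balanced $U$ satisfies $\sum_u\min(\deg_U(u),D)\ge\theta Q\nu$.

**Lemma 3.** *Fix $r>0$ and $0<\theta\le1$, and let $K$ be an integer with $0\le K\le\theta Q/(4M)$. In time $\mathrm{poly}(|H|,Q)$ one can build a chain instance with parameter $K$ such that:*

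*(i) if $H$ is planted, some matching has cost at most $3Q\nu(K+1)^{-r}$;*

*(ii) if $H$ is $(D,\theta)$-scattered for an integer $D\ge1$, every matching has cost at least $\theta Q\nu D^{-r}/2$.*

*Proof.* For each edge $e=uu'$ of $H$, with $u$ on the left, create gates $g(u,e)$ and $g(u',e)$. The star of the first also accepts the second. The gates of each nonisolated vertex $u$ form a chain, also called $u$. The chains $(x,i,\cdot)$ share one reserve.

Each left cloud has $Q$ sources, who accept all its gates. Each right cloud has $Q$ further slots, which all its stars accept. Put $\Lambda=\lceil N^{1/r}\rceil(K+1)$.

(i) For each edge $e=uu'$ of the planted set, send a source to $g(u,e)$, its star to $g(u',e)$, and that gate's star to a slot. Lemma 1(c) applies, with $2Q\nu$ open gates. The cost is at most $2Q\nu(K+1)^{-r}+N\Lambda^{-r}\le3Q\nu(K+1)^{-r}$.

(ii) Take a proper matching, and let $U_0$ be the set of edges whose left gate is open. The degree of $u$ in $U_0$ equals $\mathrm{out}(u)$ on the left and $\mathrm{in}(u)$ on the right. By Lemma 1(a), on both sides,
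$$\deg_{U_0}(u)\le\mathrm{out}(u)+y(u).$$

Within a cloud, $\sum_u y(u)\le KM\le Q/4$. A left cloud has $Q$ guests, so by Lemma 1(a) it meets at least $3Q/4$ edges of $U_0$. A right cloud has at most $Q$ open gates, so it meets at most $5Q/4$ edges. Trimming each left cloud to at most $2Q$ edges leaves a balanced set $U\subseteq U_0$.

By Lemma 1(b), the number of gates in chain $u$ with utility at most $D$ is at least
$$\min(\mathrm{out}(u),D-y(u))\ \ge\ \min(\deg_U(u),D)-y(u).$$
Summing over $u$ gives at least $\theta Q\nu-2\nu MK\ge\theta Q\nu/2$ such gates. Each costs at least $D^{-r}$. ∎

For $p=-r$, Lemma 3 gives a welfare gap of
$$(\theta/6)^{1/r}\,(K+1)/D.\tag{3}$$

**Part (a).** Take $M=1$, $H=H_1$, $Q=\Delta$, $\theta=1/4$, $K=\lfloor\Delta/16\rfloor$ and $D=\lceil4\Delta\sqrt\eta\rceil$. If the value is 1, then $H$ is planted.

Suppose the value is at most $\eta$, and let $U$ be balanced. Each cloud has at most $2\Delta/D$ vertices of $U$-degree above $D$. By (2), at most $(2\Delta/D)^2\eta\Delta\nu\le\Delta\nu/4$ edges join two such vertices. So at least $\Delta\nu/4$ edges of $U$ have an endpoint of degree at most $D$. Hence $H$ is $(D,1/4)$-scattered.

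Since $\Delta\sqrt\eta\ge1$, we have $D\le5\Delta\sqrt\eta$. The gap (3) is therefore at least $24^{-1/r}\,7^{\gamma t/2}/80$, which exceeds any given constant for a suitable constant $t$.

With $t=\lceil(\log|\varphi|)^{1/\varepsilon}\rceil$, the reduction takes quasipolynomial time and $\log N=O(t^{1+\varepsilon})$. The gap $2^{\Omega(t)}$ then exceeds $2^{(\log N)^{1-\varepsilon}}$ for large formulas.

**Part (b).** Put $K=c-1$, $\theta=\gamma/8$ and $d=\lceil4c/\theta\rceil$. Choose a constant $t$ with $R^{\gamma/2}\ge16ed^2$. Let $M=\Delta^2\nu$ and $Q=dM$, so that $K\le\theta Q/(4M)$. Form $H$ by keeping each edge of $H_M$ independently with probability $2d/(\Delta M)$.

Suppose a labeling satisfies every edge. For each edge $xy$, the number of kept edges between the correctly labelled copies of $x$ and $y$ has mean $2Q/\Delta=2d\Delta\nu$. All these numbers are at least $Q/\Delta$, except with probability at most $\Delta\nu e^{-d\Delta\nu/4}<1/10$. Choosing exactly $Q/\Delta$ kept edges for each $xy$ shows that $H$ is planted.

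Now suppose the value is at most $\eta$. If $H$ is not $(1,\theta)$-scattered, the endpoints of some balanced edge set form a set $S$ such that:

- $|S|<\theta Q\nu$, and $S$ has at most $2Q$ vertices in each cloud;
- $S$ spans at least $Q\nu/2$ edges of $H$.

Fix a set $S$ with the first property. Apply (2) with $s_{x,\ell}=|\{i:(x,i,\ell)\in S\}|$. It shows that $S$ spans at most $4Q^2\eta\Delta\nu$ edges of $H_M$, and hence at most $8d^2\eta Q\nu$ edges of $H$ in expectation. So the second property has probability at most
$$(16ed^2\eta)^{Q\nu/2}\le R^{-\gamma Q\nu/4}.$$

There are $2\nu MR$ vertices, and $8\le\theta d\le R$. The number of possible sets $S$ is therefore at most
$$\big(2eR/(\theta d)\big)^{\theta Q\nu}\le R^{\gamma Q\nu/8}.$$
Thus $H$ is $(1,\theta)$-scattered, except with probability at most $R^{-\gamma Q\nu/8}<1/10$.

All capacities are at most $c$, and the gap (3) is $(\gamma/48)^{1/r}c$. With $\kappa=\gamma/50$, a $\kappa^{1/r}c$-approximation would decide 3-SAT in randomized polynomial time. ∎

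## B Omitted Proofs from Section 4

### B.1 Proof of Theorem 4

**Relaxation.** Fix a firm $f$ and write $v_w=v_{f,w}$ and $a^+=\max(a,0)$. For $h>0$ and $x\in[0,1]^m$, define
$$L_h(x)=h^p+\sum_wx_w(v_w^p-h^p)^++ph^{p-1}\Big(\sum_wx_w\min(v_w,h)-h\Big).$$
Also let $L_0(x)=\sum_wx_wv_w^p$.

Every set $S$ of workers satisfies $v_f(S)^p\le L_h(\mathbf 1_S)$. For $h=0$, this is subadditivity of $s\mapsto s^p$. If $h>0$ and no value in $S$ exceeds $h$, it is the tangent bound at $h$. Otherwise,
$$v_f(S)=h+\sum_{w\in S}(v_w-h)^++\Big(\sum_{w\in S}\min(v_w,h)-h\Big)$$
with all terms nonnegative. The bound follows because $s\mapsto(h+s)^p-h^p$ is subadditive and at most $ph^{p-1}s$.

The constant term of $L_h$ is $(1-p)h^p$. The coefficient of $x_w$ is $ph^{p-1}v_w$ if $v_w\le h$, and $v_w^p-(1-p)h^p$ otherwise. It is nonnegative and nonincreasing in $h$. Hence
$$L_{h'}(x)\le(1+\varepsilon)^pL_h(x)\qquad\text{for }h\le h'\le(1+\varepsilon)h.\tag{4}$$

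Over fractional matchings $x$ that respect the capacities, maximize $\sum_{w,f}x_{w,f}v_{w,f}^p+\sum_fz_f$ subject to $z_f\le L_h(x_{\cdot,f})$. For firm $f$, the parameter $h$ ranges over $0,1,1+\varepsilon,(1+\varepsilon)^2,\dots$, up to the first power that is at least $\sum_wv_{f,w}$. This linear program has polynomial size. Its value is at least $\max_\mu\sum_iu_i(\mu)^p$.

**Rounding.** For each firm $f$, list the workers by nonincreasing $v_{f,w}$. Give them consecutive half-open intervals of lengths $x_{w,f}$, starting at 0. Call $[i-1,i)$ the $i$-th seat of $f$.

The overlaps form a fractional matching between workers and seats, with at most $c_f$ seats in use at $f$. Write it as a convex combination of polynomially many integral matchings, and return the best one. It suffices to analyze a random matching from this combination. The workers' contribution is preserved in expectation.

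**Analysis for one firm.** Let $Z$ be the firm's utility, and let $T$ be the value of the occupant of its first seat. An empty seat has value 0. We show that
$$\mathbb E Z^p\ge e^{-p/e}(1+\varepsilon)^{-p}z_f.\tag{5}$$
If the positively valued workers have total mass at most 1, then $\mathbb EZ^p\ge\mathbb ET^p=L_0(x)\ge z_f$, and (5) holds.

Otherwise, since the values are integers, continuity gives an $h\in[1,\sum_wv_w]$ with $\sum_wx_w\min(v_w,h)=h$. The workers of value above $h$ have mass at most 1, so they lie within the first seat. Therefore
$$L_h(x)=\mathbb E\max(T,h)^p,\qquad \mathbb EZ=h+\mathbb E(T-h)^+.$$
By (4), it is enough to prove $\mathbb EZ^p\ge e^{-p/e}L_h(x)$.

Let $\omega(s)$ be the value of the worker whose interval contains $s$, or 0 if there is none. Put $b=\sum_{i\ge1}\omega(i)$, which is positive because $\omega(1)>0$. A fully covered seat is always occupied, so seat $i$ always has value between $\omega(i)$ and $\omega(i-1)$. Hence
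$$\max(T,b)\le Z\le T+b.$$
If $b\ge h$, then $Z\ge\max(T,h)$ and we are done.

Otherwise, put $\theta=b/h$, $\lambda=\mathbb E(h-Z)^+$ and $\pi=\Pr[Z>h]$. The formula for $\mathbb EZ$ gives
$$\lambda=\mathbb E\big[(Z-h)^+-(T-h)^+\big]\le b\pi.$$
Also $\lambda\le(h-b)(1-\pi)$. Together these give $\lambda\le\theta(h-b)$. Since $Z\ge\max(T,b)$, concavity on $[b,h]$ yields
$$L_h(x)-\mathbb EZ^p\le\mathbb E(h^p-Z^p)^+\le\lambda\,\frac{h^p-b^p}{h-b}\le\theta(1-\theta^p)h^p.$$
Using $h^p\le L_h(x)$ and the weighted AM–GM inequality,
$$\mathbb EZ^p\ge(1-\theta+\theta\cdot\theta^p)L_h(x)\ge\theta^{p\theta}L_h(x)\ge e^{-p/e}L_h(x).$$
This proves (5).

Summing over all agents and taking $p$-th roots gives the factor $(1+\varepsilon)e^{1/e}$. The coefficients of the objective and of each $L_h$ are nonnegative. Rounding them up to rationals within a factor $(1+\varepsilon)^p$ therefore loses only one more factor $1+\varepsilon$. Rescaling $\varepsilon$ completes the proof. ∎

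### B.2 Proof of Corollary 1

Theorems 1 and 3 exclude $p<0$ in both parts. For $p=0$, Gokhale et al. (2024, Theorem 4.1) give a polynomial-time 1.33-approximation for monotone subadditive firms with capacities, using value queries. Theorem 4 then completes (a).

It remains to exclude $p>0$ in (b). We use a hidden-set argument in the style of Mirrokni et al. (2008). Take one firm of capacity $k^2$ and $k^4$ workers who value it at 0. The welfare is then proportional to the firm's utility. For a set $T$ of $k^2$ workers, define
$$v_0(S)=k\lceil|S|/k^2\rceil,\qquad v_T(S)=\max\big(v_0(S),|S\cap T|\big).$$
Both functions are monotone and subadditive.

For fixed $S$ and uniformly random $T$, we have $\mathbb E|S\cap T|\le v_0(S)/k$. So for $k\ge3$, the two functions differ on $S$ with probability at most $(e/k)^k$.

Run a polynomial-time algorithm on $v_0$. For large $k$, some $T$ makes $v_T$ agree with $v_0$ on every query and on the output set. On input $v_T$, the algorithm then gives the firm utility at most $k$, whereas hiring $T$ gives $k^2$. The ratio is unbounded. ∎
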